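# A Dichotomy for Neighborhood-Based Recommendation on Hereditary Preference Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based recommenders look for a user's missing preferences in that user's neighborhood. We determine when this works, without assuming a generative model of preferences. Consider any class of user–item graphs that is closed under deleting nodes.

If its members without 4-cycles have bounded average degree, then one three-hop score, a higher-order Common Interacted Ratio (CIR), misses at most an expected $\varepsilon$ fraction of the preferences. This holds on every member of sufficiently large average degree, with lists a constant factor longer than the users' histories. It allows arbitrary degree distributions, independent exposure with probabilities bounded below, and any fixed set of false interactions at most a constant factor larger than the true set.

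Otherwise the class has members of arbitrarily large average degree on which three-hop retrieval finds nothing. On these members, random exploration of any depth also fails if its budget depends only on the average degree.

We characterize the first case by an approximate decomposition into bicliques of linear total size. We also construct a class of the first kind on which every such exploration fails if it uses only uniform neighbor sampling.

**Keywords:** recommender systems, collaborative effect, hereditary graph classes

## 1 Introduction

A recommender observes part of a bipartite graph of preferences and predicts the rest. Graph-based methods do this by propagating information along observed interactions, through graph convolution [2, 3] or random walks [4, 5]. They rely on a collaborative effect: items near a user in the graph should be items that the user likes.

Wang, Zhao, Zhang and Derr [1] asked when this effect benefits a ranking. They introduced the Common Interacted Ratio, which measures how strongly one item of a user is linked to the others, and showed experimentally that neighbors with high CIR help most. Their theorems concern distinguishing graphs and do not bound prediction error. Existing error bounds for neighborhood methods typically assume a mixture or latent-space model [6, 7, 8]. Such bounds give sufficient conditions, but they do not say which assumptions on preferences are needed.

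We answer this question for every assumption that survives the removal of users and items. Examples include interval preferences, taxonomies, embeddings of fixed dimension and forbidden patterns. Our contributions are as follows.

- **A dichotomy for the collaborative effect.** For such a class, either a higher-order CIR has recall close to one at large average degree, with lists of linear length, or three-hop retrieval and bounded random exploration fail on some members. The 4-cycle-free members decide which case holds (Theorem 1).
- **A structure theorem.** In the first case, and only then, every member is close to a union of bicliques whose total size is linear in the number of nodes and whose total area is linear in the number of edges (Theorem 2). The closest earlier theorem finds one dense subgraph [9].
- **A separation from plain neighbor sampling.** In the first case, the three-hop weights of LightGCN suffice when the maximum degree is comparable to the average. Under skewed popularity, bounded exploration by uniform neighbor sampling can fail at every depth while the higher-order CIR succeeds (Theorem 4).

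The constants are large and we do not optimize them. The negative results concern retrieval through the graph and do not cover globally trained embeddings.

## 2 Analysis of the Collaborative Effect

Let $G=(\mathcal V,\mathcal E)$ be the bipartite graph of true preferences, with $\mathcal V=\mathcal U\cup\mathcal I$. Write $N(v)$ and $d(v)$ for neighborhoods and degrees. Let $\rho=|\mathcal E|/|\mathcal V|$, which is half the average degree. A class of graphs is *hereditary* if it is closed under deleting nodes.

**Observations.** Fix $p\in(0,1)$ and $\Lambda\ge0$. An adversary chooses a probability $p_e\ge p$ for each $e\in\mathcal E$, and a set $\mathcal F$ of at most $\Lambda|\mathcal E|$ false user–item interactions. Each true edge is then exposed independently with probability $p_e$. The observed graph $G'=(\mathcal V,\mathcal E')$ consists of the exposed edges and $\mathcal F$, and its degrees are written $d'(v)$. The other true edges are *hidden*.

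We ask two questions.

- $Q_1$: For which classes can hidden edges be found in observed neighborhoods?
- $Q_2$: What structure do those classes have?

### 2.1 When do neighborhoods predict preferences?

**Definition 1 (Collaborative class).** Let $k\ge1$ be an integer. A graph is *$k$-collaborative* if each of its induced subgraphs without a 4-cycle has at most $k$ times as many edges as nodes. A class is *collaborative* if one $k$ works for all its members.

In graph theory such classes are called weakly degree-bounded [9].

**Definition 2 (CIR of order $t$).** In a bipartite graph with neighborhoods $N_v$ and degrees $d_v$, put $w_v=d_v/\binom{d_v}{t}$ whenever $d_v\ge t$. For a set $\tau$ of $t$ items put $Z_\tau=\sum_{v:\,\tau\subseteq N_v}w_v$. For a user $u$ and an item $j$ define
$$
\phi_u(j)=\sum_{\substack{\tau\subseteq N_u\\|\tau|=t}}\ \sum_{v:\ \tau\cup\{j\}\subseteq N_v}\frac{w_uw_v}{Z_\tau\, d_v}. \tag{1}
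$$
Define $\phi_j(u)$ by exchanging the two sides, and let $\Phi(u,j)=\max\{\phi_u(j),\phi_j(u)\}$.

Formula (1) describes a three-step walk. Choose $t$ items of $u$ uniformly. Choose a user $v$ who has all of them, with probability proportional to $w_v$. Then choose a uniform item of $v$. The walk ends at $j$ with probability $\phi_u(j)/d_u$, so
$$
\sum_j\phi_u(j)\le d_u. \tag{2}
$$

For $t=1$ we get $\phi_u(j)=\sum_{i\in N_u}\sum_{v\in N_i\cap N_j}1/(d_id_v)$. This is $d_u$ times the CIR of [1] for paths of length two with normalization $f=d_id_v$, extended to non-neighbors $j$. It is also $\sqrt{d_ud_j}$ times the three-hop propagation weight of LightGCN.

**Definition 3 (Explorer).** An *explorer with budget $b$* is run once from every observed edge. A run starts by seeing the two endpoints and makes at most $b$ adaptively chosen draws. Each draw shows it one more node.

- A *plain draw* selects a seen node and returns a uniformly random neighbor in $G'$.
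- A *joint draw* selects a seen node and a set $\tau$ of at least two of its seen neighbors in $G'$. It returns a common neighbor of $\tau$ in $G'$, chosen by any rule.

The explorer may recommend any user–item pairs that were seen in the same run.

Monte Carlo evaluation of LightGCN's propagation weights, at any fixed depth, needs only plain draws.

**Theorem 1 (Dichotomy).** *Let $\mathcal C$ be a hereditary class of bipartite graphs.*

*(a) Suppose its members are $k$-collaborative. There is $t=O(k^2)$, depending only on $k$, such that for all $\varepsilon>0$, $p$ and $\Lambda$ there is an integer $C=C(k,\varepsilon,p,\Lambda)$ with the following property. Let $G\in\mathcal C$ have $\rho\ge C$. Recommend to each user $u$ the $Cd'(u)$ unobserved items with the highest order-$t$ score $\Phi$ in $G'$. Then the expected number of hidden edges that are not recommended is at most $\varepsilon|\mathcal E|$. An explorer with budget $C$ achieves the same bound.*

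*(b) Suppose $\mathcal C$ is not collaborative. For all integers $h\ge2$ and $b\ge1$ and all $\varepsilon>0$, some $G\in\mathcal C$ with $h/2\le\rho\le h$ has the following property for every $G'\subseteq G$. No hidden edge joins nodes within distance three in $G'$, and every explorer with budget $b$ finds at most $\varepsilon|\mathcal E|$ hidden edges in expectation.*

For a uniform train–test split, part (a) gives recall at least $1-\varepsilon/(1-p)$, measured as a ratio of expected edge counts. In part (b) the budget may be any function of $h$.

We prove (b) here and (a) in Section 3.

**Lemma 1.** *Suppose every user of $G$ has degree $h\ge2$. For an item $i$ let $\beta_i=\max_{j\ne i}|N(i)\cap N(j)|$, and let $T=2(b+1)^b$. For every $G'\subseteq G$, an explorer with budget $b$ that uses only plain draws finds at most $hT^4\sum_i\beta_i$ hidden edges in expectation.*

*Proof.* From each endpoint of the starting edge grow a $b$-ary tree of depth $b$, in which each child is an independent uniform $G'$-neighbor of its parent. The resulting tree has at most $T$ nodes. Any run can be simulated inside it by answering each draw with an unused child. If the starting edge is uniform in $\mathcal E'$, then so is every edge of the tree.

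Reveal the starting user first, and parents before children. A *collision* occurs when a new user, drawn from an item $i$, shares in $G$ an item other than $i$ with an earlier user. Earlier users have at most $hT$ items in total, so this has conditional probability at most $hT\beta_i/d'(i)$. We have
$$\sum_{vi\in\mathcal E'}\frac{\beta_i}{d'(i)}\le\sum_i\beta_i .$$
Hence the expected number of runs with a collision is at most $hT^2\sum_i\beta_i$. Each run recommends at most $T^2$ pairs.

It remains to show that a tree without collisions contains no hidden edge. Let $j$ be an item in the tree, and let $v_1$ be the first revealed user adjacent to $j$ in $G$. Every later user adjacent to $j$ was drawn from $j$, so its edge to $j$ is observed. The first occurrence of $j$ is attached by an observed edge to a user who was not drawn from $j$. That user must be $v_1$, so $v_1j$ is observed too. ∎

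*Proof of Theorem 1(b).* Take a 4-cycle-free member whose ratio of edges to nodes is very large. Pass to an induced subgraph that maximizes this ratio, and call the ratio $K$. Its minimum degree is at least $K$. The claim is symmetric in the two sides, so assume $|\mathcal U|\ge|\mathcal I|$. Then at least $|\mathcal I|/2$ users have degree in $[K,4K]$.

Keep each item independently with probability $1/K$. Each of these users retains exactly $h$ items with probability at least $h^{-h}4^{-4}$. The expected number of kept items is $|\mathcal I|/K$. So for any $M\ge1$ and large enough $K$, some outcome has more than $M$ times as many users of degree exactly $h$ as kept items. Let $G$ be the subgraph induced by those users and items.

Then $h/2\le\rho\le h$ and $\sum_i\beta_i\le|\mathcal E|/M$. A hidden edge within distance three would close a 4-cycle. A joint draw can return only the node it selected, so it reveals nothing. Lemma 1 with $M\ge hT^4/\varepsilon$ finishes the proof. ∎

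$A_1$: *For three-hop retrieval and bounded exploration, a hereditary class is predictable exactly when it is collaborative.*

### 2.2 What structure do collaborative classes have?

A biclique $S\times L$ has *size* $|S|+|L|$ and *area* $|S||L|$.

**Theorem 2 (Structure).** *A hereditary class is collaborative if and only if the following holds. For every $\varepsilon>0$ there is $C$ such that the edge set of each member differs in at most $\varepsilon|\mathcal E|$ pairs from a union of bicliques with total size at most $C|\mathcal V|$ and total area at most $C|\mathcal E|$.*

The error is relative to $|\mathcal E|$, and $C$ does not depend on the density. The proof uses two facts about a $k$-collaborative graph. Both hold with the sides exchanged.

**(F1) Bounded VC dimension.** Choose a prime $q\in[2k,4k]$ and set $t=q^2+q+1$. This is the $t$ of Theorem 1. If the users' neighborhoods shattered $t$ items, the incidence graph of the projective plane of order $q$ would be an induced subgraph. That graph has no 4-cycle and has $(q+1)/2>k$ edges per node. So the VC dimension is below $t$, with two consequences:

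- By the Sauer–Shelah lemma, the neighborhoods have at most $(M+1)^{t-1}$ distinct traces on any $M$ items.
- By Haussler's packing theorem [10], any family of traces on a set $L$ that pairwise differ in more than $\eta|L|$ items has size bounded in terms of $t$ and $\eta$.

**(F2) Bicliques.** McCarty [11] proved that, for every $a$, a bipartite graph of sufficiently large average degree contains either $K_{a,a}$ or an induced 4-cycle-free subgraph of average degree at least $a$. So there is an integer $r=r(k)\ge t$ such that every $k$-collaborative graph of average degree at least $r$ contains $K_{t,t}$.

The first lemma says that a user who shares $t$ random items of a list usually shares a constant fraction of it. The proof is the double-sampling argument for $\varepsilon$-nets [12].

**Lemma 2.** *Let $X$ be a set of $K\ge t$ items in a $k$-collaborative graph, let $\tau$ be a uniform $t$-subset of $X$, and let $0<\gamma<1$. The probability that some user $v$ has $\tau\subseteq N(v)$ and $|N(v)\cap X|<\gamma K$ is $O_t(\gamma)$.*

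*Proof.* The event is impossible if $\gamma K\le t$. Otherwise put $M=\lfloor t/\gamma\rfloor$, so $t\le M\le K$. Extend $\tau$ to a uniform $M$-subset $Y$ of $X$.

If $v$ witnesses the event, then $N(v)$ contains at most $\gamma M\le t$ of the added items in expectation. So $|N(v)\cap Y|\le3t$ with probability at least $1/2$. Given $Y$, the set $\tau$ is uniform. By (F1), at most $(M+1)^{t-1}8^t$ of the $t$-subsets of $Y$ lie in a trace of size at most $3t$. The probability is therefore at most
$$2(M+1)^{t-1}8^t\Big/\binom Mt=O_t(1/M)=O_t(\gamma).\qquad∎$$

The next lemma is the main step. It finds collaboration inside an *arbitrary* set of marked edges. The marked edges need not form a graph of the class, so we sample items and retain only users whose sampled edges are all marked.

**Lemma 3.** *For all $k$ and $\lambda\in(0,1]$ there is $c>0$ such that the following holds in every $k$-collaborative graph.*

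*Let $A$ be a nonempty set of users, $I$ a set of items and $K\ge1/c$. Suppose each $u\in A$ has $d(u)\le K/\lambda$ and a marked set $B_u\subseteq N(u)\cap I$ of exactly $K$ items. For a set $X$ of items write $S_X=\{v\in A:X\subseteq B_v\}$.*

*Draw $u\in A$ uniformly. Then draw, independently and uniformly, a $t$-subset $\tau\subseteq B_u$ and an item $j\in B_u$. With probability at least $c$, all of the following hold:*

1. *$|S_\tau|\ge cK|A|/|I|$;*
2. *every user adjacent to all of $\tau$ has degree at least $cK$;*
3. *$j\notin\tau$ and $|S_{\tau\cup\{j\}}|\ge c|S_\tau|$.*

*Proof.* Put
$$c_0=\tfrac12r^{-r}4^{-1/\lambda},\qquad s=\frac{c_0K|A|}{2^{r+1}|I|}.$$
Call a $t$-set $\tau$ *rich* if $|S_\tau|\ge s$. We may assume $K\ge r$.

*Step 1: $\tau$ is rich with probability at least $2^{-r-1}$.* Suppose not. Then for at least half of the pairs $(u,X)$, where $X$ is an $r$-subset of $B_u$, the set $X$ contains no rich set.

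Form $R\subseteq I$ by keeping each item independently with probability $1/K$. Call $u\in A$ *clean* if $N(u)\cap R$ is an $r$-subset of $B_u$ that contains no rich set. For a fixed $r$-subset $X\subseteq B_u$,
$$\Pr[N(u)\cap R=X]\ge K^{-r}(1-1/K)^{K/\lambda}\ge K^{-r}4^{-1/\lambda}.$$
Since $\binom Kr\ge(K/r)^r$, the expected number of clean users is at least $c_0|A|$.

If two clean users share $t$ items of $R$, these items are marked for both and form a set that is not rich. So a clean user shares $t$ items of $R$ with at most $2^rs$ clean users, counting itself. Greedy selection gives a set $A'$ of clean users, no two sharing $t$ items of $R$, with
$$\mathbb E|A'|\ge\frac{c_0|A|}{2^rs}=\frac{2|I|}{K}>\mathbb E|R|.$$
In some outcome $|A'|>|R|$. The graph induced on $A'\cup R$ then has average degree above $r$ and no $K_{t,t}$. This contradicts (F2).

*Step 2: overlap in $G$.* Use Lemma 2 to choose $\gamma=\gamma(k)$ with failure probability at most $2^{-r-2}$. Let $\Omega$ be the event that $\tau$ is rich and every user adjacent to all of $\tau$ has at least $\gamma K$ neighbors in $B_u$. Then $\Pr[\Omega]\ge2^{-r-2}$. For small $c$, the event $\Omega$ implies conditions 1 and 2.

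For an item $x$ let $g_\tau(x)=|N(x)\cap S_\tau|/|S_\tau|$. On $\Omega$, the average of $g_\tau$ over $B_u$ is at least $\gamma$. Hence
$$\Pr[\Omega\text{ and }g_\tau(j)\ge\gamma/2]\ge2^{-r-3}\gamma .$$

*Step 3: overlap in the marked edges.* Since $\sum_xg_\tau(x)\le K/\lambda$, at most $2K/(\lambda\gamma)$ items have $g_\tau(x)\ge\gamma/2$. Given $\tau$, the user $u$ is uniform in $S_\tau$, so
$$
\Pr[j=x\mid\tau]=\frac{|S_{\tau\cup\{x\}}|}{K|S_\tau|}. \tag{3}
$$
The probability that $g_\tau(j)\ge\gamma/2$ but $|S_{\tau\cup\{j\}}|<c|S_\tau|$ is therefore at most $2c/(\lambda\gamma)$. Also $\Pr[j\in\tau]=t/K\le tc$. All three conditions thus hold with probability at least
$$2^{-r-3}\gamma-\frac{2c}{\lambda\gamma}-tc,$$
which exceeds $c$ when $c$ is small. ∎

The following lemma reduces arbitrary degrees to the setting of Lemma 3.

**Lemma 4.** *Let $H$ be any bipartite graph, with $m\ge1$ edges, degrees $d_H$ and edge-to-node ratio $\rho_H$. Let $B$ be a set of at least $\varepsilon m$ edges, where $0<\varepsilon\le1$, and put $\lambda=\varepsilon^2/256$. After possibly exchanging sides, there are disjoint nonempty user sets $A_K$ and item sets $I_K$, indexed by some powers of two $K$, such that:*

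- *each $u\in A_K$ has a set $B_u\subseteq I_K$ of $K$ items joined to it by edges of $B$;*
- *$K\ge\lambda\max\{d_H(u),\rho_H\}$ for each $u\in A_K$;*
- *$K|A_K|\ge\lambda\rho_H|I_K|$ for each $K$, and $\sum_KK|A_K|\ge\lambda m$.*

*Proof.* By symmetry, at least half of the edges $uj\in B$ have $d_H(u)\le d_H(j)$. Keep only those, and let $n_u$ be their number at $u$. Discard the users with $n_u<\frac\varepsilon8\max\{d_H(u),\rho_H\}$. This loses at most $\varepsilon m/4$ edges.

Put each remaining user in $A_K$, where $K$ is the largest power of two not exceeding $n_u$, and mark $K$ of its kept edges. At least $\varepsilon m/8$ edges are marked, and $K\ge\frac\varepsilon{16}\max\{d_H(u),\rho_H\}$.

Let $I_K=\bigcup_{u\in A_K}B_u$. If $j\in I_K$, then $\varepsilon\rho_H/16\le K\le d_H(j)$. So $j$ lies in at most $16d_H(j)/(\varepsilon\rho_H)$ of these sets, and $\sum_K|I_K|\le16m/(\varepsilon\rho_H)$. Discarding every $K$ with $K|A_K|<\lambda\rho_H|I_K|$ therefore loses at most $\varepsilon m/16$ marked edges. ∎

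**Lemma 5.** *For all $k$ and $\varepsilon>0$ there are $c_1>0$ and $\rho_0$ with the following property. Let $G$ be $k$-collaborative with $\rho\ge\rho_0$, and let $B\subseteq\mathcal E$ have at least $\varepsilon|\mathcal E|$ edges. Then some block $S\times L$ with $|S|,|L|\ge c_1\rho$ contains at least $c_1|S||L|$ edges of $B$.*

*Proof.* Apply Lemma 4 to $G$, and then Lemma 3 to one pair $(A_K,I_K)$. Fix $\tau$ for which conditions 1–3 have conditional probability at least $c$. Take
$$S=S_\tau,\qquad L=\{x:|S_{\tau\cup\{x\}}|\ge c|S_\tau|\}.$$
Condition 1 gives $|S|\ge c\lambda\rho$. By (3), each item has conditional probability at most $1/K$, so $|L|\ge cK\ge c\lambda\rho$. Each item of $L$ sends at least $c|S|$ edges of $B$ to $S$. ∎

*Proof of Theorem 2.* ($\Rightarrow$) If $\rho<\rho_0$, use the single edges as bicliques. Otherwise apply Lemma 5 repeatedly to the uncovered edges, until fewer than $\varepsilon|\mathcal E|$ remain. Each block covers at least $c_1|S||L|$ new edges, and both its sides have size at least $c_1\rho$. Therefore
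$$\sum|S||L|\le|\mathcal E|/c_1,\qquad\sum(|S|+|L|)\le2|\mathcal V|/c_1^2 .$$

Let $\eta=\varepsilon c_1$. In each block choose a maximal family of traces $N(u)\cap L$, with $u\in S$, that pairwise differ in more than $\eta|L|$ items. By (F1) it has at most $M=M(t,\eta)$ members. Assign each user of $S$ to a chosen trace within distance $\eta|L|$ of its own. Each trace and its assigned users form a biclique.

The bicliques of a block have total size at most $|S|+M|L|$ and total area at most $|S||L|$. They disagree with $G$ on at most $\eta|S||L|$ pairs of the block. The union over all blocks thus differs from $\mathcal E$ in at most $2\varepsilon|\mathcal E|$ pairs. Rescale $\varepsilon$.

($\Leftarrow$) In a 4-cycle-free graph, counting pairs of users shows that a block $S\times L$ contains at most $|L|+|S|\sqrt{|L|}$ edges. Take $\varepsilon=1/2$ and sum over the bicliques. Cauchy–Schwarz gives
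$$|\mathcal E|/2\le C|\mathcal V|+C\sqrt{|\mathcal V||\mathcal E|},$$
so $\rho$ is bounded. ∎

$A_2$: *Up to a small fraction of its edges, a collaborative graph consists of groups of users who like a common set of items. An average node belongs to a bounded number of groups.*

## 3 Recommendation with Higher-Order CIR

### 3.1 Recall Guarantee

We first prove a deterministic statement: almost every observed true edge would score highly if it were hidden.

**Theorem 3.** *For all $k$, $\varepsilon>0$ and $\Lambda\ge0$ there are $\delta>0$ and $\rho_0$ with the following property. Let $G$ be $k$-collaborative with $\rho\ge\rho_0$, let $|\mathcal F|\le\Lambda|\mathcal E|$, and let $\mathcal E'$ be any subset of $\mathcal E\cup\mathcal F$. Then fewer than $\varepsilon|\mathcal E|$ edges $e\in\mathcal E\cap\mathcal E'$ have order-$t$ score $\Phi(e)<\delta$ in $G'-e$.*

*Proof.* Suppose the set $B$ of such edges has at least $\varepsilon|\mathcal E|$ members. Apply Lemma 4 to $H=(\mathcal V,\mathcal E\cup\mathcal F)$ with parameter $\varepsilon/(1+\Lambda)$. The hypotheses are symmetric, so an exchange of sides is harmless. Then apply Lemma 3, in the graph $G$, to every pair $(A_K,I_K)$. Implied constants below depend only on $k,\varepsilon,\Lambda$.

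Call $(u,\tau,j)$ *successful* if it satisfies conditions 1–3 of Lemma 3. Let $n_K(\tau)$ count the successful triples with $u\in A_K$ and middle entry $\tau$, and put $m_K(\tau)=K^{-t}n_K(\tau)$. Lemmas 3 and 4 give
$$
\sum_{K,\tau}m_K(\tau)\ge\sum_K cK^{1-t}\binom Kt|A_K|\gtrsim\sum_KK|A_K|\gtrsim|\mathcal E|. \tag{4}
$$

Let $w_v$ and $Z_\tau$ be computed in $G'$, so $\sum_\tau Z_\tau\le|\mathcal E'|\lesssim|\mathcal E|$. If $m_K(\tau)>0$, consider the users adjacent in $G$ to all of $\tau$. By condition 2, their least $G$-degree lies in $[cK,K/\lambda]$. For a given $\tau$, this can hold for only $O(1)$ powers of two $K$. Hence
$$
\sum_{(K,\tau):\ m_K(\tau)>0}Z_\tau\lesssim|\mathcal E|. \tag{5}
$$

Fix a successful triple with $u\in A_K$, and delete $e=uj$. Every user in $A_K$ has observed degree $\Theta(K)$ and weight $\Theta(K^{1-t})$, both before and after the deletion. Since $Z_\tau\ge w_u$, the deletion increases $Z_\tau$ by at most a constant factor. Since $j\notin\tau$, each $v\in S_{\tau\cup\{j\}}\setminus\{u\}$ contributes $\gtrsim K^{1-2t}/Z_\tau$ to (1) in $G'-e$.

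For large $\rho_0$, condition 1 gives $c|S_\tau|\ge2$. Also $n_K(\tau)\le K|S_\tau|$. So the number of these users $v$ is at least
$$\frac{c|S_\tau|}{2}\ge\frac{c\,n_K(\tau)}{2K}.$$
Sum over the successful triples, then use Cauchy–Schwarz with (4) and (5):
$$
\sum_K\sum_{u\in A_K}\sum_{j\in B_u}\phi^{G'-uj}_u(j)\ \gtrsim\sum_{(K,\tau):\ m_K(\tau)>0}\frac{m_K(\tau)^2}{Z_\tau}\ \gtrsim\ |\mathcal E|.
$$
The left side is below $\delta|\mathcal E|$ by the definition of $B$. For small $\delta$ this is a contradiction. ∎

*Proof of Theorem 1(a).* Apply Theorem 3 with $p\varepsilon/3$ in place of $\varepsilon$. For $e\in\mathcal E$, let $X_e$ be the event that $\Phi(e)<\delta$ in $G'-e$. This event is independent of whether $e$ is exposed. So the expected number of hidden edges with score below $\delta$ is
$$
\sum_e(1-p_e)\Pr[X_e]\le\frac1p\sum_ep_e\Pr[X_e]\le\frac{\varepsilon}{3}|\mathcal E|. \tag{6}
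$$

By (2) and its analogue for items, at most $2|\mathcal E'|/\delta$ pairs score at least $\delta$. Call a user $u$ *overloaded* if it lies in more than $Cd'(u)$ of these pairs. Every other user is recommended all its unobserved items of score at least $\delta$. The observed degrees of the overloaded users sum to at most $2(1+\Lambda)|\mathcal E|/(\delta C)$.

By Chernoff's inequality, $d(u)\le2d'(u)/p$ except with probability at most $e^{-pd(u)/8}$. The expected number of true edges at overloaded users is thus at most
$$
\frac{4(1+\Lambda)|\mathcal E|}{p\delta C}+\sum_ud(u)e^{-pd(u)/8}\le\Big(\frac{4(1+\Lambda)}{p\delta C}+\frac8{p\rho}\Big)|\mathcal E|.
$$
For large $C$ this is at most $2\varepsilon|\mathcal E|/3$. Together with (6), this proves the claim for ranked lists.

For the explorer, let each run attempt the walk of Definition 2 a total of $a$ times from each endpoint. An attempt makes $t$ plain draws and stops if two of them coincide. Otherwise it makes one joint draw and one plain draw. Suppose $\phi_u(j)\ge\delta$. Then $u$ receives $ad'(u)$ independent attempts, and each reaches $j$ with probability at least $t^{-t}\delta/d'(u)$. So $j$ is missed with probability at most $\exp(-at^{-t}\delta)$. The case $\phi_j(u)\ge\delta$ is symmetric. Choose $a$ large and apply (6). ∎

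### 3.2 Comparison with Plain Neighbor Sampling

The walk of order $t$ asks for a user who shares several items at once. The next theorem shows that this is unnecessary when degrees are balanced, and that it cannot be replaced by depth when popularity is skewed.

**Theorem 4.**

*(a) Fix $\Delta$. If all degrees of $(\mathcal V,\mathcal E\cup\mathcal F)$ are at most $\Delta\rho$, then Theorem 1(a) holds with order $1$ and with only plain draws. The constant $C$ then also depends on $\Delta$.*

*(b) For all integers $h\ge2$ and $b\ge1$ and all $\varepsilon>0$, there is a $7$-collaborative graph $G$ with $h/2\le\rho\le h$ that has the following property for every $G'\subseteq G$. Every explorer with budget $b$ that uses only plain draws finds at most $\varepsilon|\mathcal E|$ hidden edges in expectation.*

For large $h$, Theorem 1(a) applies to the graphs in (b), with an order and a budget that do not depend on $h$ or $b$.

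*Proof.* (a) It suffices to prove Theorem 3 for order $1$. The deduction above then applies, with a walk made of three plain draws.

Apply Lemma 5 to the set $B$ of low-scoring edges. By Cauchy–Schwarz, at least $c_1^4|S|^2|L|^2$ quadruples $(u,v,i,j)\in S^2\times L^2$ have all four user–item pairs in $B$. At most $|S||L|(|S|+|L|)$ of them repeat a node. So for large $\rho$, some $e\in B$ lies in at least $c_1^4|S||L|/2\ge c_1^6\rho^2/2$ observed 4-cycles. Each contributes at least $(\Delta\rho)^{-2}$ to the score of $e$ in $G'-e$. This is a contradiction if $\delta\le c_1^6/(2\Delta^2)$.

(b) For every integer $s\ge h$, Appendix A constructs a $7$-collaborative graph with all user degrees equal to $h$, with $|\mathcal U|\ge|\mathcal I|$, and with $\beta_i\le d(i)/s$ for every item. Then $\sum_i\beta_i\le|\mathcal E|/s$. Apply Lemma 1 with $s$ large. ∎

## 4 Applications

**Embedding models.** Let $\mathcal H_d$ be the class of graphs in which $u$ likes $j$ exactly when $\langle\mathbf e_u,\mathbf e_j\rangle\ge\theta_u$, for some vectors in $\mathbb R^d$ and thresholds $\theta_u$.

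**Corollary 1.** *Theorem 1(a) applies to $\mathcal H_d$ for $d\le3$, and Theorem 1(b) applies for $d\ge4$.*

*Proof.* These are the incidence graphs of points and halfspaces. For $d\le3$, those without 4-cycles have $O(|\mathcal V|)$ edges [13].

Points and axis-parallel rectangles in the plane have 4-cycle-free incidence graphs of unbounded average degree [13, 14]. We may take all coordinates to be integers. Then $(x,y)\in[a,a']\times[b,b']$ exactly when
$$5^{a-x}+5^{x-a'}+5^{b-y}+5^{y-b'}\le4 .$$
This is a halfspace condition on $(5^x,5^{-x},5^y,5^{-y})$, so these graphs lie in $\mathcal H_4$. ∎

**Forbidden patterns.** The criterion for these classes is a standard fact about induced trees.

**Corollary 2.** *Consider the class that excludes finitely many induced user–item patterns. Theorem 1(a) applies if one of the patterns is a forest, and Theorem 1(b) applies otherwise.*

*Proof.* If every pattern has a cycle, the class contains all bipartite graphs of large girth, and their average degree is unbounded.

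Otherwise extend the forest to a tree on $m$ nodes that contains it as an induced subgraph. A 4-cycle-free graph with $\rho>2m$ has an induced subgraph of minimum degree above $2m$. Embed the tree there greedily. A child of $x$ must avoid the used nodes and the neighbors of the other embedded nodes. Each embedded node shares at most one neighbor with $x$, so at most $2m$ choices are excluded. The copy is induced, so such a graph is not in the class. ∎

**Sparse observations.** If computation is unrestricted, Theorem 2 also gives precision close to one, even when $p$ tends to zero.

**Corollary 3.** *For all $k$ and $\varepsilon\in(0,1)$ there is $C'$ with the following property. Let $G$ be $k$-collaborative and let $\mathcal F=\emptyset$. Suppose every edge is exposed with the same known probability $p$, where $p\rho\ge C'\log|\mathcal V|$. Then an estimator returns an edge set within $\varepsilon|\mathcal E|$ pairs of $\mathcal E$ with probability at least $1-1/|\mathcal V|$.*

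*Proof.* There are at most $(2|\mathcal V|+1)^{C|\mathcal V|}$ unions $W$ of bicliques of total size at most $C|\mathcal V|$. Return one that maximizes $2|W\cap\mathcal E'|/p-|W|$. The mean of this quantity is $|\mathcal E|-|W\triangle\mathcal E|$. It deviates from its mean by more than $2\varepsilon|\mathcal E|$ with probability at most $2e^{-\varepsilon^2p|\mathcal E|/3}$. A union bound and Theorem 2 give error at most $5\varepsilon|\mathcal E|$. Rescale $\varepsilon$. ∎

## 5 Related Work

**Collaborative Filtering and Link Prediction.** The CIR and the question of when collaboration helps are due to Wang et al. [1]. Three-step walks [4] and sampled walks [5] are established retrieval methods, and conditioning on several items is the idea behind association rules [15]. Kleinberg and Sandler [6], Sarkar, Chakrabarti and Moore [7], and Borgs, Chayes, Lee and Shah [8] prove guarantees in generative models. Some of those guarantees allow much sparser observations than Theorem 1(a). Our result instead covers worst-case graphs and has a converse. Step (6) is the usual leave-one-out argument [16].

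**Degree-Bounded Classes.** Kühn and Osthus [17] proved that large average degree forces a dense 4-cycle-free subgraph, and McCarty [11] proved the induced bipartite version used here. Girão and Hunter [18] and Bourneuf, Bucić, Cook and Davies [19] obtained polynomial bounds.

The closest result is due to Hunter, Milojević, Sudakov and Tomon [9]. They show that a graph of average degree $d$ contains either an induced 4-cycle-free subgraph of average degree at least $k$, or $d$ nodes spanning $\Omega_k(d^2)$ edges. Our use of random sampling and rich sets follows this line of work. Their theorem cannot simply be iterated, because removing covered edges may leave the class. For bipartite graphs, Lemma 5 finds a dense block within every constant fraction of the edges, which is what Theorem 2 needs. The layers of widely separated sizes in Appendix A are an idea of Pyber, Rödl and Szemerédi [20].

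**Graph Decompositions.** Gupta, Roughgarden and Seshadhri [21] decompose graphs that are assumed to have high triangle density, and retain a constant fraction of the triangles. Regularity lemmas for bounded VC dimension [22] have error proportional to $|\mathcal U||\mathcal I|$. Theorem 2 derives local density from a forbidden-subgraph condition and has error $\varepsilon|\mathcal E|$ at every density.

## 6 Conclusion

For hereditary preference classes, dense graphs without 4-cycles are the only obstruction to three-hop retrieval and bounded exploration. Without this obstruction, and at large average degree, a higher-order CIR recovers almost all preferences with lists of linear length. It does so despite uneven exposure and a constant multiple of false interactions. Uniform neighbor sampling does not have this property.

We leave two questions open. The first is whether Corollary 3 can be achieved in polynomial time. The second is whether Theorem 1(b) extends to methods that read complete neighborhoods of any fixed depth. That would follow if every non-collaborative hereditary class contained graphs of simultaneously large girth and large average degree, which we do not prove.

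## Appendix A: The Graphs of Theorem 4(b)

### A.1 Construction

Fix $s\ge h\ge2$ and put $\eta=h^{-2}s^{-2h}$. Take layers $X_1,\dots,X_h$ of sizes $n_1\ge\dots\ge n_h$, where $s$ divides $n_h$ and $n_{a+1}$ divides $n_a$. We call the direction of increasing index *upward*.

Split each $X_{a+1}$ into $s$ equal parts. For each part, independently choose a uniformly random map from $X_a$ onto it with fibers of equal size. Join every vertex of $X_a$ to its $s$ images. Call the resulting graph $\Gamma$.

We claim that the ratios $n_{a+1}/n_a$ can be chosen so that some outcome has the following property.

**(P)** For every $a<h$, each set of $v\le h^3s^hn_{a+1}$ vertices in the first $a$ layers spans at most $(1+\eta)v$ edges.

A fixed set of $v$ such vertices has at most $sv$ upward edges. Any prescribed $e$ of them all end in the set with probability at most $(sv/n_a)^e$, since the images are drawn without replacement. For small ratios we have $sv/n_a\le1$. The expected number of violating sets of size $v$ is then at most
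$$
\binom{hn_1}{v}2^{sv}\Big(\frac{sv}{n_a}\Big)^{(1+\eta)v}\le\Big[3hs\,2^s\,\frac{n_1}{n_a}\Big(\frac{sv}{n_a}\Big)^{\eta}\Big]^v .
$$
Choose $n_2/n_1,\ n_3/n_2,\dots$ in turn, each so small that the bracket is at most $1/(4h)$ for all permitted $v$. The sum over $v$ and $a$ is below one, which proves the claim.

Fix such a $\Gamma$. The items of $G$ are the vertices of $\Gamma$. The users are the upward paths from $X_1$ to $X_h$, and each user likes the $h$ vertices on its path. There are $n_1s^{h-1}\ge hn_1\ge|\mathcal I|$ users.

All items of $X_a$ have degree $|\mathcal U|/n_a$. If $j$ lies in a higher layer than $i$, then $d(i)\le d(j)$, and at most a $1/s$ fraction of the paths through $i$ pass through $j$. Hence $\beta_i\le d(i)/s$ for every item $i$.

### A.2 The Graph Is 7-Collaborative

Let $A$ be a set of $x\ge1$ users and $I$ a set of items that together induce no 4-cycle. Call the items in $I$ *chosen*. Fewer than $s^h$ vertices are reachable upward from any vertex, counting itself. A pair of chosen items belongs to at most one user of $A$. So for every vertex set $Y$,
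$$
\text{at most } s^h|Y| \text{ users of } A \text{ have two chosen items in } Y. \tag{7}
$$

*Upper layers.* Let $\ell\le h+1$ be the least index with $s^h(n_\ell+\dots+n_h)\le x/h$, where an empty sum is zero. By (7), at most $x/h$ users have two chosen items in layers $\ell$ and above.

*Lower layers.* Let $\Gamma'$ be the union of the paths in $A$, restricted to the first $\ell-2$ layers. It is empty if $\ell\le2$. Otherwise the minimality of $\ell$ gives $x<h^2s^hn_{\ell-1}$. So $\Gamma'$ has at most $hx\le h^3s^hn_{\ell-1}$ vertices.

Apply (P) with $a=\ell-2$ to the union of the components of $\Gamma'$ that contain a cycle. We can delete at most $\eta hx$ *extra* edges so that each component has at most one cycle. Orient the remaining edges so that every vertex has out-degree at most one.

Let $Y$ be the set of vertices reachable upward from the upper endpoints of extra edges, including those endpoints. Then $|Y|\le s^h\eta hx$. By (7), at most $s^{2h}\eta hx=x/h$ users have two chosen items in $Y$.

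*Counting edges.* The two exceptional sets of users account for at most $2x$ edges. Any other user has at most three chosen items that lie in $Y$ or in layers $\ell-1$ and above. Its remaining chosen items lie on an initial segment of its path that is contained in $\Gamma'$ and has no extra edge.

No vertex of this segment has two outgoing edges, so the orientation changes direction at most once along it. Thus all but at most one of its pairs of consecutive chosen items are joined by a directed subpath. Call these pairs *directed*. The user's degree is at most $5$ plus its number of directed pairs.

A directed pair is determined by its tail: follow outgoing edges to the next chosen item. It also belongs to at most one user of $A$. So there are at most $|I|$ directed pairs in total, and the induced subgraph has at most
$$2x+5x+|I|\le7(|A|+|I|)$$
edges. ∎
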